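\documentclass{siamltex}
\usepackage{amsmath,amssymb}

\newcommand{\OPT}{\mathcal{A}}
\newcommand{\ALG}{\mathcal{B}}
\newcommand{\MID}{\mathrm{MID}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Rs}{R_{\mathrm{s}}^*}
\newcommand{\Rd}{R_{\mathrm{d}}^*}
\newcommand{\rs}{r_{\mathrm{s}}^*}
\newcommand{\rd}{r_{\mathrm{d}}^*}

\begin{document}

\title{The Value of Adaptivity in Linear Planning Games with Bounded
Daily Returns}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A static trading algorithm fixes its trades in advance, while a dynamic
one reacts to prices. We compare the two in planning games with bounded
daily returns, where gains are linear in the input and the investor
obeys the same constraints and costs as the offline optimum. These rules
may be arbitrary but are known in advance. For regret, we allow any
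number of securities, with each day's returns in a fixed centrally
symmetric compact convex set. We prove that over $n$ days, the plan that
is best for the central forecast is within a factor $O(\log^2 n)$ of
every dynamic algorithm. A game with one security and a quadratic cost
shows that this order is the best possible for static algorithms. For
the competitive ratio, we consider purchases of one security in the
model of Chen, Kao, Lyuu, and Wong. We prove that for every compact set
of permitted purchase schedules, the best randomized static algorithm is
within a factor $96$ of the best dynamic one.
\end{abstract}

\section{Introduction}\label{sec:intro}
In a {\it planning game} \cite{CKLW}, an online algorithm $\ALG$ acts on
each of $n$ days, where $n\ge2$ is known to it. An oblivious adversary
selects the input $x$ from a set of admissible sequences. Let $\ALG(x)$
be the expected {\it accumulation} of $\ALG$ on $x$, and let $\OPT(x)$
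be that of the optimal offline algorithm. The {\it regret} and the {\it
competitive ratio} of $\ALG$ are
\[
R_\ALG=\sup_x\,\bigl(\OPT(x)-\ALG(x)\bigr)
\qquad\mbox{and}\qquad
\Upsilon_\ALG=\sup_x\frac{\OPT(x)}{\ALG(x)}.
\]
An algorithm is {\it static} if its actions do not depend on the input.
An unrestricted online algorithm is called {\it dynamic}. Both kinds may
be randomized, and all algorithms are assumed to be measurable. We write
$\Rs$ and $\Rd$ for the infima of the regrets of static and dynamic
algorithms, and $\rs$ and $\rd$ for those of their competitive ratios.

Chen, Kao, Lyuu, and Wong \cite{CKLW} determined the optimal static
algorithm for investing one dollar in a security whose daily returns are
bounded, and they asked about dynamic algorithms. Behind this question
lies a more general one: how much can an investor gain by watching the
market at all? Since investors face many different position limits,
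fees, and schedules of income, we seek an answer that holds for all such
rules at once. We give one for each of the two performance measures.

A {\it position game} on $d$ securities is specified as follows. For
each day $t$, there is a compact convex set $B_t\subset\RR^d$ of
possible returns, which is symmetric about some point $m_t$. Intervals,
boxes, and ellipsoids are examples. The admissible inputs form the set
$B=B_1\times\cdots\times B_n$. There are also a nonempty compact set
$Q\subset(\RR^d)^n$ of {\it plans} and a bounded lower semicontinuous
{\it cost} $c:Q\to\RR$. Neither needs to be convex. On day $t$, the
investor knows $x_1,\ldots,x_{t-1}$ and takes a position $q_t$. The
whole sequence $q$ must belong to $Q$, and its accumulation is
$\ip{q}{x}-c(q)$. The offline algorithm obeys the same rules, so that
\[
\OPT(x)=\max_{q\in Q}\,\bigl(\ip{q}{x}-c(q)\bigr).
\]
One may read $q_t$ as dollar exposures and $x_t$ as rates of return, or
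$q_t$ as numbers of shares and $x_t$ as price changes.

The {\it midpoint strategy} $\MID$ computes any optimal offline plan for
the input $(m_1,\ldots,m_n)$ and executes it without revision. Our main
result is that every position game satisfies
\begin{equation}\label{eq:main}
R_\MID\le C(\log n)^2\,\Rd,
\end{equation}
where $C$ is an absolute constant. Thus a single offline optimization
solves every such online problem up to a factor $O(\log^2n)$. We also
construct a game with one security and a convex quadratic cost in which
$\Rs/\Rd\ge(\pi^{-2}-o(1))\ln^2n$. Hence the largest factor by which
adaptivity can reduce regret in an $n$-day position game is
$\Theta(\log^2n)$.

The bound (\ref{eq:main}) also limits online learning. Let $c=0$ and
$B=[-1,1]^n$. A learner who may leave $Q$ has regret
$O(\sqrt{n\log|Q|})$ against any finite $Q\subset[-1,1]^n$ \cite{CL}. In
contrast, for every compact $Q$, a learner whose own sequence of actions
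must lie in $Q$ has regret $\Omega(\Delta/\log^2n)$, where $\Delta$ is
the $\ell_1$-diameter of $Q$. This remains true however much $Q$ is
enlarged to accommodate the learner.

A {\it purchase game} uses the market of \cite{CKLW}. A sequence $e$ of
$n$ positive exchange rates is admissible if $e_t/\beta\le
e_{t+1}\le\alpha e_t$ for $t<n$, where $\alpha,\beta>1$ are known. After
seeing $e_t$, the investor spends $a_t$ dollars, and her accumulation is
$\ip{a}{e}$ shares. Both she and the offline algorithm must choose the
schedule $a$ from a given compact set $P\subset[0,\infty)^n$ that
contains a nonzero vector. The buy-and-hold problem of \cite{CKLW} is
the case where $P$ is the unit simplex. Other choices of $P$ express a
known cash stream, daily caps, or a limit on the number of transactions.
We prove that
\begin{equation}\label{eq:ratio}
\rs\le96\,\rd
\end{equation}
for all $P$, $n$, $\alpha$, and $\beta$. We have not tried to optimize
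either $96$ or $C$.

The bound (\ref{eq:ratio}) separates this market from that of El-Yaniv,
Fiat, Karp, and Turpin \cite{EFKT}, in which all rates lie in a fixed
interval $[1,M]$. There, a dynamic algorithm achieves the ratio
$O(1+\log M)$. For $n\ge M$, every static algorithm has ratio at least
$M/2$, since the adversary can offer the rate $M$ on the day of smallest
expected investment and the rate $1$ on all other days.

Earlier work on bounded price changes treated particular trading rules.
Pye \cite{Pye} studied static and dynamic minimax regret for converting
a fixed sum. Zhang, Xu, Zheng, and Dong \cite{ZXZD} presented optimal
algorithms for search and one-way trading with interrelated prices. Fung
\cite{Fung} showed that for two-way trading with a bounded number of
trades, a static algorithm is optimal among deterministic ones, up to
rounding. His gains compound, so his problem is not one of our games.

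In robust optimization, the midpoint solution for interval data is known
to be within a factor $2$ of the best {\it static} regret \cite{KZ}.
Limited adaptability has been analyzed for cost objectives \cite{BGS},
and reformulations are known for two-stage regret problems \cite{PD}.
Mannor, Tsitsiklis, and Yu \cite{MTY} showed by example, in a different
model, that constraints on a learner's sample path can rule out
vanishing regret. Sabag, Lale, Goel, and Hassibi \cite{SLGH} reduced
regret-optimal linear-quadratic control to approximating an anticausal
operator by a causal one. Our tight example follows that viewpoint and
uses the classical logarithmic growth of the triangular part of the
Hilbert matrix \cite{KP}. The proof of (\ref{eq:main}) borrows the
dyadic partition used to bound triangular truncation. Since a general
position game has no linear operator to truncate, we work instead with a
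chain of random markets. We know of no earlier bound of the form
(\ref{eq:main}) or (\ref{eq:ratio}) for arbitrary rules.

Section~\ref{sec:general} develops the chain of random markets.
Section~\ref{sec:regret} uses it to prove (\ref{eq:main}) and then gives
the matching example. Section~\ref{sec:ratio} proves (\ref{eq:ratio}),
and \S\ref{sec:open} lists some remaining questions.

\section{General analysis of position games}\label{sec:general}
Fix a position game and a dynamic algorithm $\ALG$ with regret $\delta$.
Let $L=\lceil\log_2n\rceil$. Replacing $x$ by $x-m$ and $c(q)$ by
$c(q)-\ip{q}{m}$, we may assume that every $m_t$ is $0$. Let $q^0$ be
the plan of $\MID$, and define
\[
h(x)=\OPT(x)-\OPT(0)-\ip{q^0}{x},\qquad x\in(\RR^d)^n.
\]
This is the amount by which $q^0$ falls short of the optimum on $x$. The
function $h$ is finite, convex, and nonnegative. Moreover, $h(0)=0$ and
$R_\MID=\max_{x\in B}h(x)$.

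For $x\in B$, let $g(x)$ be the expected plan of $\ALG$ on $x$ minus
$q^0$. The function $g$ is bounded, and its component $g_t(x)$ depends
only on $x_1,\ldots,x_{t-1}$.

The next lemma contains all that we use about $\ALG$.

\begin{lemma}\label{lem:step}
\begin{enumerate}
\item For all $x,y\in B$, $h(y)\ge h(x)+\ip{g(x)}{y-x}-\delta$.
\item Let $X$ and $Y$ be jointly distributed random elements of $B$ such
that $\EE[Y_t-X_t\mid X_1,\ldots,X_{t-1}]=0$ for every $t$. Then $\EE
h(X)\le\EE h(Y)+\delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Statement 1. The plan $q$ that $\ALG$ produces on $x$ belongs to $Q$.
Hence $\OPT(y)\ge\ip{q}{x}-c(q)+\ip{q}{y-x}$. Averaging over the random
choices of $\ALG$ gives $\OPT(y)\ge\OPT(x)-\delta+\ip{g(x)+q^0}{y-x}$,
which is the claim.

Statement 2. By the hypothesis, $\EE\ip{g_t(X)}{Y_t-X_t}=0$ for each
$t$. Take expectations in Statement 1.
\end{proof}

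In Statement 2, the change $Y_t-X_t$ may depend on the returns of later
days. We use this freedom to turn a market with one persistent trend
into a market with independent days, paying $\delta$ for each step.

A {\it decoupling sequence} of length $N$ consists of real random
variables $W_0,\ldots,W_N$ with a common law $\mu$ such that $W_0$ and
$W_N$ are independent. It need not be a Markov chain. Its {\it
associated chain} is the Markov chain $Z_0,\ldots,Z_{NL}$ in which
$(Z_j,Z_{j+1})$ has the law of $(W_i,W_{i+1})$ for $i=j\bmod N$. The
next theorem is strongest when the associated chain still remembers its
start after $NL$ steps, although the sequence itself forgets its start
after $N$.

\begin{theorem}\label{thm:chain}
Let $x\in B$ and $\varphi(y)=h((1-2y)x)$. Let $Z_0,\ldots,Z_{NL}$ be the
associated chain of a decoupling sequence of length $N$. For a Borel
function $\psi:\RR\to[0,1]$, let $\theta=\EE[\psi(Z_{NL})\mid Z_0]$.
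Then
\[
\EE\varphi(\theta)\le\varphi(\EE\theta)+(NL+1)\delta.
\]
\end{theorem}
\begin{proof}
Let $T_i$ be the Markov kernel that gives the conditional law of
$W_{i+1}$ given $W_i$. It acts on functions by
$(T_i\gamma)(w)=\EE[\gamma(W_{i+1})\mid W_i=w]$. Let $T=T_0\cdots
T_{N-1}$ and $\psi_\ell=T^{L-\ell}\psi$ for $0\le\ell\le L$. All these
kernels preserve $\mu$, and $\theta=\psi_0(Z_0)$.

For $y\in[0,1]^n$, let
\[
f(y)=h\bigl((1-2y_1)x_1,\ldots,(1-2y_n)x_n\bigr).
\]
The function $f$ is convex. The argument of $h$ lies in $B$ because each
$B_t$ is convex and symmetric about $0$. Thus Lemma~\ref{lem:step}(2)
also holds with $f$ and $[0,1]^n$ in place of $h$ and $B$.

At {\it level} $\ell$, divide $\{1,\ldots,2^L\}$ into $2^\ell$
consecutive blocks of equal length. Days after the $n$-th are ignored.
Draw an independent sample $W$ from $\mu$ for each block, and assign the
value $\psi_\ell(W)$ to all days of that block. Let $F_\ell$ be the
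expectation of $f$ at the resulting vector. Then
$F_0=\EE\varphi(\theta)$. At level $L$, the coordinates are independent
with mean $\EE\theta$. Lemma~\ref{lem:step}(2), with a constant second
vector, gives $F_L\le\varphi(\EE\theta)+\delta$. It remains to prove
that
\begin{equation}\label{eq:level}
F_\ell\le F_{\ell+1}+N\delta\qquad(0\le\ell<L).
\end{equation}

Let $\gamma_N=\psi_{\ell+1}$ and $\gamma_i=T_i\gamma_{i+1}$ for $i<N$,
so that $\gamma_0=\psi_\ell$. Give each block of level $\ell$ an
independent copy of the whole sequence $W_0,\ldots,W_N$. Define the
vector $Y^i$ on each block by
\[
Y^i_t=\begin{cases}
\gamma_i(W_i)&\mbox{if $t$ is in the first half of the block},\\
\gamma_0(W_0)&\mbox{if $t$ is in the second half}.
\end{cases}
\]
Then $\EE f(Y^0)=F_\ell$. If $t$ is in a second half, then
$Y^{i+1}_t=Y^i_t$. If $t$ is in the first half of a block, then
$Y^i_1,\ldots,Y^i_{t-1}$ are determined by this block's $W_i$ and the
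variables of earlier blocks. Given those variables, the mean of
$Y^{i+1}_t-Y^i_t$ is $(T_i\gamma_{i+1})(W_i)-\gamma_i(W_i)=0$. Hence
Lemma~\ref{lem:step}(2) applies to $Y^i$ and $Y^{i+1}$. Summing over
$i$ gives $F_\ell\le\EE f(Y^N)+N\delta$.

Finally, given all the sequences, draw for each block an independent
$W'$ from the law $T(W_0,\cdot)$. In the second half of the block,
replace $\gamma_0(W_0)$ by $\psi_{\ell+1}(W')$. The conditional mean of
the new vector is $Y^N$, so by Jensen's inequality the expectation of
$f$ does not decrease. Since $W_0$ and $W_N$ are independent, $W'$ and
$W_N$ are independent samples from $\mu$. Thus the new expectation is
$F_{\ell+1}$, and (\ref{eq:level}) follows.
\end{proof}

\section{Regret of static algorithms}\label{sec:regret}
We apply Theorem~\ref{thm:chain} with two decoupling sequences. The
first is simple and suffices when $h$ is homogeneous. The second handles
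all position games.

\subsection{Games without costs}\label{sec:free}
Call a position game {\it cost-free} if $c=0$ and every $m_t$ is $0$.

\begin{theorem}\label{thm:free}
\begin{enumerate}
\item Every cost-free game satisfies $R_\MID\le6(4L^2+1)\Rd$.
\item If moreover $d=1$, $B=[-1,1]^n$, and $Q$ has $\ell_1$-diameter
$\Delta$, then $\Rd\ge\Delta/(24L^2+6)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Statement 1. Let $\Phi$ and $U$ be independent and uniform on $[0,2\pi)$
and $[-1,1]$, respectively. Let $N=4L$ and
\[
W_i=(\Phi+i\pi U/N)\bmod2\pi.
\]
Each $W_i$ is uniform and independent of $U$. Also, $W_N$ is independent
of $W_0$, because $\pi U$ is uniform modulo $2\pi$. Each kernel $T_i$
multiplies the cosine function by
$\sin(\pi/N)/(\pi/N)\ge1-\pi^2/(6N^2)$. So for $\psi(w)=(1-\cos w)/2$,
we have $1-2\theta=\rho\cos Z_0$ with
$\rho\ge1-\pi^2L/(6N)=1-\pi^2/24>\pi/6$.

In a cost-free game, $h$ is positively homogeneous. Since $h\ge0$,
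\[
\EE\varphi(\theta)\ge\rho\,h(x)\,\EE(\cos Z_0)_+
=\rho\,h(x)/\pi\ge h(x)/6.
\]
As $\varphi(\EE\theta)=h(0)=0$, Theorem~\ref{thm:chain} gives
$h(x)\le6(4L^2+1)\delta$ for every $x\in B$. Now take the infimum over
$\ALG$.

Statement 2. Every $q^0\in Q$ is optimal for the input $0$, and its
regret is $\max_{q\in Q}\|q-q^0\|_1$. Apply Statement 1 with $q^0$ an
endpoint of a diameter.
\end{proof}

\subsection{A decoupling sequence for rare events}\label{sec:rare}
With costs, $h$ may be small on most of $B$ and rise steeply near its
boundary. To detect this, we need variables $\theta$ that have a small
mean and often fall far below it. In the next lemma, the term $L/\kappa$
decreases with the mean. This lets us sum over all distances from the
boundary without losing another factor.

Let $p_0=6^{-8}$. All implicit constants below are absolute.

\begin{lemma}\label{lem:rare}
Let $0<p\le p_0$ and $\kappa=\ln(1/p)$. There are a decoupling sequence
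of length $N_p=O(L/\kappa+\kappa+\log L)$ and a Borel function
$\psi:\RR\to[0,1]$ such that $\theta=\EE[\psi(Z_{N_pL})\mid Z_0]$
satisfies
\[
\EE\theta=p\qquad\mbox{and}\qquad
\Pr[\theta\le p^{5/4}/2]\ge1/6.
\]
\end{lemma}
\begin{proof}
Let $M=\lceil28L/\kappa\rceil$ and $J=\lceil\log_2(L/p)\rceil$. Let
$0=s_0<s_1<\cdots<s_N=1$ consist of $0$ and the numbers
\[
\frac{2^{-j}}{2M^2}\ \ (1\le j\le J),\qquad
\frac{j^2}{2M^2}\ \ (1\le j\le M),\qquad
1-\frac{j^2}{2M^2}\ \ (0\le j<M).
\]
Then $N=J+2M$ has the required order, and $s_1\le p/L$. For $1\le i<N$,
let
\[
\chi_i=\frac{(s_{i+1}-s_i)^2}{s_i(1-s_i)}.
\]
If $s_i$ is in the first group, then $s_{i+1}=2s_i$ and $\chi_i\le2s_i$.
These terms sum to at most $1/M^2$. If $s_i=j^2/(2M^2)$ with $1\le j<M$,
then $\chi_i\le(2j+1)^2/(jM)^2\le9/M^2$. If $s_i=1-j^2/(2M^2)$ with
$1\le j\le M$, then $\chi_i\le(2j-1)^2/(jM)^2\le4/M^2$. Therefore
\begin{equation}\label{eq:chi}
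\sum_{i=1}^{N-1}\chi_i\le\frac{14}{M}\le\frac{\kappa}{2L}.
\end{equation}

Let $\xi$ and $\xi'$ be independent exponential variables of mean $1$.
Define
\[
W_i=\min\left\{\frac{\xi}{1-s_i},\frac{\xi'}{s_i}\right\},
\]
where division by zero gives $\infty$. The two terms are exponential
with rates $1-s_i$ and $s_i$. Hence $W_i$ is exponential of mean $1$,
and the second term attains the minimum with probability $s_i$,
independently of the value of $W_i$. Since $W_0=\xi$ and $W_N=\xi'$,
this is a decoupling sequence.

Condition on $W_{i+1}=w$, where $1\le i<N$. With probability
$1-s_{i+1}$, we have $\xi=(1-s_{i+1})w$, and then $W_i\le
w(1-s_{i+1})/(1-s_i)$. Otherwise $\xi'=s_{i+1}w$, and then $W_i\le
ws_{i+1}/s_i$. Thus
\[
\EE[W_i\mid W_{i+1}=w]\le
w\left(\frac{(1-s_{i+1})^2}{1-s_i}+\frac{s_{i+1}^2}{s_i}\right)
=(1+\chi_i)w.
\]
Similarly, given $W_1=w$, we have $W_0\le w$ with probability at least
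$1-s_1$. With $v(w)=\min\{w,1\}$, it follows that
\begin{align*}
\EE[v(W_i)\mid W_{i+1}]&\le(1+\chi_i)\,v(W_{i+1})\qquad(1\le i<N),\\
\EE[v(W_0)\mid W_1]&\le v(W_1)+s_1.
\end{align*}
A Markov chain read backward is again a Markov chain, so these
inequalities can be iterated along the associated chain. Each is used
$L$ times. By (\ref{eq:chi}),
\[
\Pr[Z_0\ge1\mid Z_{NL}]\le\EE[v(Z_0)\mid Z_{NL}]
\le\exp(\kappa/2)\,(Z_{NL}+Ls_1)\le p^{-1/2}(Z_{NL}+p).
\]

Let $\psi$ be the indicator of $[0,w_p]$, where $w_p=-\ln(1-p)\le2p$.
Then $\EE\theta=p$, and
\[
\EE[\theta\,\mathbf{1}_{\{Z_0\ge1\}}]
=\Pr[Z_0\ge1,\ Z_{NL}\le w_p]\le3p^{3/2}.
\]
By Markov's inequality, $\Pr[Z_0\ge1,\ \theta>p^{5/4}/2]\le
6p^{1/4}\le1/6$. Since $\Pr[Z_0\ge1]=\exp(-1)>1/3$, the lemma follows.
\end{proof}

\subsection{Bounding the regret of the midpoint strategy}
The next theorem is our main result.

\begin{theorem}\label{thm:main}
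There is an absolute constant $C$ such that every position game with
$n\ge2$ days satisfies $R_\MID\le C(\log n)^2\,\Rd$.
\end{theorem}
\begin{proof}
We keep the notation of \S\ref{sec:general}. Let $R=R_\MID$, choose
$x\in B$ with $h(x)=R$, and let $\varphi(y)=h((1-2y)x)$. It suffices to
show that $R=O(L^2\delta)$.

We first move slightly away from the boundary. Let
$x^t=(x_1,\ldots,x_t,0,\ldots,0)$, which lies in $B$. Since
$g_t(x^{t-1})=g_t(x)$, Lemma~\ref{lem:step}(1) gives
\[
\ip{g_t(x)}{x_t}\le h(x^t)-h(x^{t-1})+\delta\le R+\delta.
\]
Let $\eta=1/(4n)$. By Lemma~\ref{lem:step}(1) again,
$\varphi(\eta)\ge R-2\eta n(R+\delta)-\delta$. That is,
\begin{equation}\label{eq:boundary}
R\le2\varphi(\eta)+3\delta.
\end{equation}

Next we express $\varphi(\eta)$ through the curvature of $\varphi$. The
function $\varphi$ is convex on $\RR$. Let $\varphi'$ be its right
derivative, and let $\nu$ be the measure with
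$\nu((z,b])=\varphi'(b)-\varphi'(z)$. For $z\le b$,
\begin{equation}\label{eq:taylor}
\varphi(z)-\varphi(b)-\varphi'(b)(z-b)=\int_{(z,b]}(y-z)\,\nu(dy).
\end{equation}
Since $\varphi\ge0$ and $\varphi(1/2)=0$, we have $\varphi'(1/2)\ge0$.
Thus
\begin{equation}\label{eq:goal}
\varphi(\eta)\le\int_{(\eta,1/2]}y\,\nu(dy).
\end{equation}
The left side of (\ref{eq:taylor}) is also nonnegative for $z>b$. So for
any $\theta$ as in Theorem~\ref{thm:chain}, setting $z=\theta$ and
$b=\EE\theta$ and taking expectations yields
\begin{equation}\label{eq:test}
\int_{(0,\EE\theta]}\EE(y-\theta)_+\,\nu(dy)
\le\EE\varphi(\theta)-\varphi(\EE\theta)\le(NL+1)\delta.
\end{equation}
We bound the integral in (\ref{eq:goal}) over two ranges.

{\it The range $(\eta,p_0]$.} Take $\theta$ from Lemma~\ref{lem:rare}.
For $y\in[p^{5/4},p]$, we have $\EE(y-\theta)_+\ge y/12$. By
(\ref{eq:test}),
\[
\int_{[p^{5/4},p]}y\,\nu(dy)\le12(N_pL+1)\delta.
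\]
Define $p_{i+1}=p_i^{5/4}$ for $i\ge0$. The intervals $[p_{i+1},p_i]$
with $p_i>\eta$ cover the range, which may be empty. For these indices,
the numbers $\kappa_i=\ln(1/p_i)=(5/4)^i\kappa_0$ are less than
$\ln(4n)=O(L)$. Hence there are $O(\log2L)$ such indices,
$\sum_i1/\kappa_i=O(1)$, and $\sum_i\kappa_i=O(L)$. It follows that
$\sum_iN_{p_i}=O(L+\log^22L)=O(L)$. So this range contributes
$O(L^2\delta)$.

{\it The range $[p_0,1/2]$.} Take $\psi$ and $\theta$ from
Lemma~\ref{lem:rare} with $p=p_0$, so that $N_{p_0}=O(L)$. For
$b\in[p_0,1/2]$, the function $b+(\psi-p_0)/2$ also takes values in
$[0,1]$. The corresponding variable $\theta_b=b+(\theta-p_0)/2$ has mean
$b$, and it is at most $b-p_0/4$ with probability at least $1/6$. Thus
$\EE(y-\theta_b)_+\ge p_0/48$ for $y\in[b-p_0/8,b]$. By (\ref{eq:test}),
$\nu([b-p_0/8,b])=O(L^2\delta)$. A constant number of such intervals
cover the range, so it too contributes $O(L^2\delta)$.

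The theorem now follows from (\ref{eq:boundary}) and (\ref{eq:goal}).
\end{proof}

\subsection{Comparison with a dynamic strategy}\label{sec:tight}
We now show that the order in Theorem~\ref{thm:main} cannot be improved,
even if $\MID$ is replaced by the best randomized static algorithm.

Let $H$ be the $n\times n$ matrix with $H(t,s)=1/(s-t+\frac12)$. Let $G$
be its upper triangular part, including the diagonal, and let
$\Lambda=G-H$. Then $G$ is invertible, and $\Lambda$ is strictly lower
triangular. Unmarked norms are Euclidean norms and their operator norms.
Let $u$ be the vector of $n$ ones.

We use two classical estimates. First, $\|H\|\le\pi$. Indeed, the
numbers $1/(k+\frac12)$ are the Fourier coefficients of the function
$\pi\mathrm{i}\exp(-\pi\mathrm{i}z)$ on $[0,1]$, so $H$ is a finite
section of multiplication by a function of modulus $\pi$. Second,
\[
(Gu)_t=\sum_{k=0}^{n-t}\frac1{k+\frac12}\ge\ln(n-t+2).
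\]
Hence $\|Gu\|^2\ge(1-o(1))\,n\ln^2n$ and $\|Gu\|_1\ge(1-o(1))\,n\ln n$.

\begin{theorem}\label{thm:tight}
For every $n$, there are position games with $d=1$, $B=[-1,1]^n$, and
convex $Q$ as follows.
\begin{enumerate}
\item One has a convex quadratic cost, $\Rd\le\pi^2n/2$, and
$\Rs\ge(\frac12-o(1))\,n\ln^2n$.
\item Another is cost-free and has $\Rd\le2\pi n$ and
$\Rs\ge(1-o(1))\,n\ln n$.
\end{enumerate}
\end{theorem}
\begin{proof}
Statement 1. Let
\[
Q=\bigl\{G^Tw:\|w\|\le(\|G\|+\|\Lambda\|)\sqrt n\bigr\},\qquad
c(G^Tw)=\tfrac12\|w\|^2.
\]
The plan $G^Tw$ accumulates $\ip{w}{Gx}-\frac12\|w\|^2$. For $x\in B$,
the best choice is $w=Gx$, and a general $w$ falls short by
$\frac12\|Gx-w\|^2$. Let the dynamic algorithm use $w=\Lambda x$. This
plan is in $Q$, and it can be executed online because $G^T\Lambda$ is
strictly lower triangular. It falls short by
$\frac12\|Hx\|^2\le\pi^2n/2$. On the other hand, the average shortfall
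of any fixed $w$ on the inputs $u$ and $-u$ is
$\frac12\|Gu\|^2+\frac12\|w\|^2$. Averaging over the random choice of
$w$, every static algorithm has regret at least $\frac12\|Gu\|^2$.

Statement 2. Let $Q=\{G^Tw:w\in[-1,1]^n\}$, so that $\OPT(x)=\|Gx\|_1$.
Let the dynamic algorithm use $w_t=1$ if $(\Lambda x)_t\ge0$ and
$w_t=-1$ otherwise. This is again an online algorithm. Since
$|(Gx)_t|-w_t(Gx)_t\le2|(Gx-\Lambda x)_t|$, it falls short by at most
$2\|Hx\|_1\le2\pi n$. Every static algorithm has average accumulation
$0$ on $u$ and $-u$, so its regret is at least $\|Gu\|_1$.
\end{proof}

\section{Competitive ratios of static algorithms}\label{sec:ratio}
This section treats purchase games. We reduce the static problem to a
well-separated family of downturns, and then build one random market
that confronts a dynamic algorithm with the whole family.

\subsection{Notations}
Here $\OPT(e)=\max_{a\in P}\ip{a}{e}$. This function is monotone,
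subadditive, and positively homogeneous. It is positive on admissible
sequences. Sums, positive multiples, minima, and maxima of admissible
sequences are admissible. Since an algorithm can rescale its input, it
makes no difference whether the adversary is required to take $e_1=1$.
We identify a static algorithm with its expected schedule, which may be
any point of the convex hull of $P$.

For an admissible $e$, let
\[
U_t(e)=\alpha^{-t}e_t\qquad\mbox{and}\qquad V_t(e)=\beta^te_t.
\]
Then $U_t(e)$ is nonincreasing in $t$, and $V_t(e)$ is nondecreasing.
Days $\tau_1<\cdots<\tau_\ell$ are {\it separated for} $e$ if for all
$k<\ell$,
\[
U_{\tau_{k+1}}(e)\le U_{\tau_k}(e)/2\qquad\mbox{and}\qquad
V_{\tau_{k+1}}(e)\ge2V_{\tau_k}(e).
\]

Following \cite{CKLW}, the $j$-th {\it downturn} $K^j$ is given by
$K^j_t=\alpha^{t-j}$ for $t\le j$ and $K^j_t=\beta^{j-t}$ for $t\ge j$.
Every admissible $e$ satisfies $e\ge e_jK^j$ for all $j$.

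\subsection{Reduction to downturns}
For the simplex, a static algorithm always has a downturn as a
worst-case input \cite{CKLW}. The next lemma gives two approximate
substitutes that hold for every $P$. Statement 1 is a form of the
classical bound on the concave majorant of a quasi-concave function
\cite{BS}. The partition in Statement 2 is modeled on the discretization
of such functions in interpolation theory \cite{BK}.

\begin{lemma}\label{lem:down}
\begin{enumerate}
\item A static algorithm whose ratio is at most $r$ on every downturn
has competitive ratio at most $2r$.
\item Let $\bar e=\sum_ie^i$ be a finite sum of admissible sequences.
There are days $\tau_1<\cdots<\tau_\ell$, separated for $\bar e$, such
that
\[
\sum_i\OPT(e^i)\le8\sum_{k=1}^\ell\bar e_{\tau_k}\OPT(K^{\tau_k}).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Statement 1. Fix an admissible $e$, and let $z_t=(\alpha\beta)^t$ and
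$V_t=V_t(e)$. Since $V_t$ is nondecreasing and $V_t/z_t=U_t(e)$ is
nonincreasing, $V_s\le V_t(1+z_s/z_t)$ for all $s$ and $t$. So the
function $f(z)=\min_tV_t(1+z/z_t)$ satisfies $V_s\le f(z_s)\le2V_s$. It
is positive, increasing, and concave on $[0,\infty)$. Hence the
piecewise linear function through $(0,0)$ and the points $(z_j,f(z_j))$
is concave and increasing on $[0,z_n]$. It is therefore a nonnegative
combination of the functions $\min\{z,z_j\}$. Since
$\beta^{-t}\min\{z_t,z_j\}=\alpha^jK^j_t$, we obtain $\lambda_j\ge0$
with $e\le\sum_j\lambda_jK^j\le2e$. If $a$ is the expected schedule of
the algorithm, then
\[
\OPT(e)\le\sum_j\lambda_j\OPT(K^j)\le r\sum_j\lambda_j\ip{a}{K^j}
\le2r\ip{a}{e}.
\]

Statement 2. Write $\bar U_t=U_t(\bar e)$ and $\bar V_t=V_t(\bar e)$.
Divide the days into intervals $[s_k,f_k]$ as follows. Start with
$s_1=1$. Let $j_k$ be the last day with $\bar U_{j_k}\ge\bar U_{s_k}/2$,
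and let $f_k$ be the last day with $\bar V_{f_k}\le2\bar V_{j_k}$. Then
$s_k\le j_k\le f_k$. If $f_k<n$, continue with $s_{k+1}=f_k+1$.

Let $D^k=\bar e_{j_k}K^{j_k}$. Thus $D^k_t=\bar U_{j_k}\alpha^t$ for
$t\le j_k$, and $D^k_t=\bar V_{j_k}\beta^{-t}$ for $t\ge j_k$. Any
admissible $e$ satisfies $e_t\le U_{s_k}(e)\alpha^t$ on $[s_k,j_k]$ and
$e_t\le V_{f_k}(e)\beta^{-t}$ on $[j_k,f_k]$. Hence
\[
e\le\sum_k\left(\frac{U_{s_k}(e)}{\bar U_{j_k}}
+\frac{V_{f_k}(e)}{\bar V_{j_k}}\right)D^k.
\]
Each coefficient is linear in $e$ and is at most $4$ at $e=\bar e$.
Applying $\OPT$ and summing over the $e^i$, we get
$\sum_i\OPT(e^i)\le4\sum_k\OPT(D^k)$.

By the maximality of $f_k$ and $j_{k+1}$, whenever the indices exist,
\[
\bar V_{j_{k+1}}\ge\bar V_{f_k+1}>2\bar V_{j_k},\qquad
\bar U_{j_{k+2}}\le\bar U_{j_{k+1}+1}<\bar U_{s_{k+1}}/2
\le\bar U_{j_k}/2.
\]
So the days $j_k$ with odd $k$ are separated, as are those with even
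$k$. One of these two families accounts for at least half of
$\sum_k\OPT(D^k)$.
\end{proof}

\subsection{Deriving a nearly optimal static algorithm}
Martingales are the standard hard inputs for comparing online and
offline stopping \cite{HK}. The market in the next proof follows a
martingale as closely as the daily return bounds permit.

\begin{lemma}\label{lem:market}
Suppose that some dynamic algorithm has competitive ratio $r$. If
$\tau_1<\cdots<\tau_\ell$ are separated for an admissible $\bar e$, then
\[
\sum_{k=1}^\ell\bar e_{\tau_k}\OPT(K^{\tau_k})\le12r\,\OPT(\bar e).
\]
\end{lemma}
\begin{proof}
Let $M_1=1$. Independently for each $k<\ell$, let $M_{k+1}=2M_k$ with
probability $1/3$ and $M_{k+1}=M_k/2$ with probability $2/3$. This is a
martingale. Define a random sequence $e$ by $e_t=\bar e_t$ for
$t\le\tau_1$, by $e_t=M_\ell\bar e_t$ for $t\ge\tau_\ell$, and for
$\tau_k\le t\le\tau_{k+1}$ by
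\[
e_t=\begin{cases}
M_k\min\{2\bar e_t,\ \bar e_{\tau_k}\alpha^{t-\tau_k}\}
&\mbox{if }M_{k+1}=2M_k,\\
M_k\max\{\bar e_t/2,\ \bar e_{\tau_k}\beta^{\tau_k-t}\}
&\mbox{if }M_{k+1}=M_k/2.
\end{cases}
\]
This formula gives $M_k\bar e_{\tau_k}$ at $t=\tau_k$. By separation, it
gives $M_{k+1}\bar e_{\tau_{k+1}}$ at $t=\tau_{k+1}$. So the pieces
agree at their endpoints. Each piece obeys the daily return bounds, and
hence $e$ is admissible.

We first bound the online accumulation. Let $k(t)$ be the least $k$ with
$\tau_k\ge t$, or $\ell$ if there is none. The rates $e_1,\ldots,e_t$
are determined by $M_1,\ldots,M_{k(t)}$. Also, $e_t\le2M_{k(t)}\bar
e_t$; in the second case above, this uses $\bar
e_{\tau_k}\beta^{\tau_k-t}\le\bar e_t$. Let $a\in P$ be the schedule
that the algorithm produces on $e$. By the martingale property,
\[
\EE[a_te_t]\le2\bar e_t\,\EE[a_tM_{k(t)}]=2\bar e_t\,\EE[a_tM_\ell].
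\]
Therefore
\begin{equation}\label{eq:online}
\EE\,\OPT(e)\le r\,\EE\ip{a}{e}\le2r\,\EE[M_\ell\ip{a}{\bar e}]
\le2r\,\OPT(\bar e).
\end{equation}

Now let $I$ be the last index at which $M_k$ is largest. Since $e\ge
M_I\bar e_{\tau_I}K^{\tau_I}$,
\begin{equation}\label{eq:offline}
\EE\,\OPT(e)\ge\sum_{k=1}^\ell\EE[M_k\mathbf{1}_{\{I=k\}}]\,
\bar e_{\tau_k}\OPT(K^{\tau_k}).
\end{equation}
We claim that $\EE[M_k\mathbf{1}_{\{I=k\}}]\ge1/6$. This expectation is
the probability of $I=k$ under the measure with density $M_k$. Under
that measure, the steps remain independent. Those before $k$ go up with
probability $2/3$, and those after $k$ keep their original law. So the
backward sequence $M_{k-i}/M_k$ and the forward sequence $M_{k+i}/M_k$
are independent, and both have the original step law.

A nonnegative martingale reaches twice its initial value with
probability at most $1/2$. Thus the backward sequence never exceeds $1$
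with probability at least $1/2$. If $k<\ell$, the forward sequence drops
to $1/2$ at its first step and never returns to $1$ with probability at
least $\frac23\cdot\frac12$. These events together imply $I=k$, and for
$k=\ell$ the first suffices. This proves the claim, and the lemma
follows from (\ref{eq:online}) and (\ref{eq:offline}).
\end{proof}

\begin{theorem}\label{thm:ratio}
Every purchase game has the following properties.
\begin{enumerate}
\item $\rs\le96\,\rd$.
\item A static algorithm that is optimal against the $n$ downturns alone
has competitive ratio at most $192\,\rd$.
\end{enumerate}
\end{theorem}
\begin{proof}
Statement 1. Let $r<\infty$ be the competitive ratio of a dynamic
algorithm. Let $e^i$ range over the $2^{n-1}$ sequences that start at
$1$ and whose daily ratios all equal $\alpha$ or $1/\beta$. Every
admissible sequence is a nonnegative combination of these, as one sees
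by choosing the daily ratios independently with the appropriate means.
By Lemmas~\ref{lem:down}(2) and~\ref{lem:market}, every probability
vector $\lambda$ satisfies
\[
\sum_i\lambda_i\OPT(e^i)\le96r\,\OPT\Bigl(\sum_i\lambda_ie^i\Bigr).
\]
Apply the minimax theorem to the payoff $96r\ip{a}{e^i}-\OPT(e^i)$,
where $a$ ranges over the convex hull of $P$. We obtain one $a$ with
$\OPT(e^i)\le96r\ip{a}{e^i}$ for all $i$. By subadditivity and
homogeneity, the same inequality holds for every admissible sequence.
Hence $\rs\le96r$.

Statement 2. Such an algorithm has ratio at most $\rs$ on each downturn.
Apply Lemma~\ref{lem:down}(1) and Statement 1.
\end{proof}

Theorem~\ref{thm:ratio} says little when the rates can move only
slightly over the horizon, since the ratios are then close to $1$. For a
fixed budget and symmetric bounds, the results on regret cover this
case.

\begin{corollary}\label{cor:short}
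Consider a purchase game in which every $a\in P$ has $\sum_ta_t=1$,
$\alpha=\beta$, and $\alpha^n\le2$. Then $\rs-1\le192(4L^2+1)(\rd-1)$.
\end{corollary}
\begin{proof}
Let $\gamma=\alpha-1$, so that $n\gamma\le1$. Take $e_1=1$, and put
$x_t=e_{t+1}-e_t$ and $q_t=1-\sum_{s\le t}a_s$. Since $q_n=0$, the value
of $x_n$ is immaterial. Then $\ip{a}{e}=1+\ip{q}{x}$, and an online
algorithm chooses $q_t$ knowing $x_1,\ldots,x_{t-1}$.

Consider the cost-free position game with these plans and
$B_t=[-\gamma/4,\gamma/4]$. Its inputs give $3/4\le e_t\le5/4$ and
$|e_{t+1}/e_t-1|\le\gamma/3\le1-1/\alpha$, so they are admissible.
Hence a dynamic algorithm with competitive ratio $r$ has regret at most
$2(r-1)$ in this game. By Theorem~\ref{thm:free}, the regret of $\MID$
is at most $12(4L^2+1)(r-1)$.

Every admissible sequence with $e_1=1$ has $1/2\le e_t\le2$ and
$|x_t|\le2\gamma$. By homogeneity, $\MID$ falls short on it by at most
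$96(4L^2+1)(r-1)$, while accumulating at least $1/2$.
\end{proof}

\section{Open problems}\label{sec:open}
We have shown that the largest value of $\Rs/\Rd$ over $n$-day position
games is $\Theta(\log^2n)$, and that $\rs/\rd\le96$ in purchase games.
For the subclass of cost-free games, Theorems~\ref{thm:free}
and~\ref{thm:tight} only place the largest gap between $\Omega(\log n)$
and $O(\log^2n)$. We do not know its order. We also do not know the best
constant in Theorem~\ref{thm:ratio}, or whether a bound of the order in
Corollary~\ref{cor:short} holds for all purchase games.

Our proofs rely on two features of the games. One is that accumulations
are affine in the input. It would be useful to have a comparable theorem
for two-way trading in which gains are reinvested. The other is that the
rules are known in advance, so that a plan produced on one input is
available to the offline algorithm on every other input. This fails for
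a cash stream with an unknown end, a setting proposed in \cite{CKLW}.
There one may ask how much is lost by an algorithm that observes its
income but ignores prices.

\end{document}
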